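\documentclass{article}
\usepackage{times,amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newcommand{\eop}{\hfill$\Box$\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tE}{\tilde{\mathbb{E}}}
\newcommand{\ent}{\operatorname{ent}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\lo}{\operatorname{lo}}
\newcommand{\hi}{\operatorname{hi}}

\title{Convex Entropy Approximations Are Asymptotically Tight\\ for All Attractive Pairwise Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

This note proves that a convex free energy with regions of bounded size gives the log-partition function of every attractive pairwise model up to an arbitrarily small error per variable, and that these models can be learned agnostically, to the same accuracy, in polynomial time. Nothing is assumed about the graph, the fields or the strength of the couplings.

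\medskip
Let $V=\{1,\dots,n\}$. A score on $\{0,1\}^V$ is \emph{attractive} if, up to an additive constant,
\begin{equation}\label{eq:f}
f(y)=\sum_v h_vy_v-\sum_{u<v}J_{uv}|y_u-y_v|,\qquad h_v\in\mathbb R,\quad J_{uv}=J_{vu}\ge0 .
\end{equation}
We write $Z(f)=\sum_y e^{f(y)}$, $p_f=e^f/Z(f)$, $W=\sum_{u<v}J_{uv}$ and $\|f\|=W+\sum_v|h_v|$. The Gibbs variational principle states that $\ln Z(f)=\max_p\{\E_pf+H(p)\}$.

Hazan and Urtasun \cite{HU} replace $p$ by locally consistent beliefs and $H$ by local entropies. They then dualize the marginalization constraints, so that learning and inference become one convex program. They analyze how to minimize this program. We ask a different question: can a program of this kind be accurate? For attractive scores the linear relaxation is exact when the entropy is absent, so the whole difficulty lies in the entropy.

Li and Risteski \cite{LR} ask what variational methods can guarantee in the worst case. For attractive models without fields they approximate $\ln Z$ within a factor of $50$, using second-order pseudo-moments. Convex hierarchies are known to be asymptotically tight for dense graphs, graphs of low threshold rank and other mean-field models (cf.\ \cite{Ris,JKR}). The guarantees for tree-reweighted bounds are ratios that depend on the graph \cite{CS}. The Bethe approximation is a lower bound \cite{Ruo}, whose error is already linear in $n$ on disjoint triangles. Outside variational methods, sampling approximates $Z$ when all fields have one sign \cite{JS}. With mixed fields, approximating $Z$ to a small relative error is equivalent to doing so for the number of independent sets of a bipartite graph \cite{GJ}, a problem recently solved in time $\exp(\tilde O(n^{1/3}))$ \cite{LY}. Theorem \ref{thm:main} settles the attractive case of the question in \cite{LR}. It replaces $50$ by any constant above $1$, and it allows arbitrary fields.

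Our relaxation uses conditional entropies (cf.\ \cite{GloJ,Ris}). For $k\ge1$, a \emph{region} is a nonempty set $\alpha\subseteq V$ of size at most $k+1$. Its largest element is $v(\alpha)$, and $\alpha^-=\alpha\setminus\{v(\alpha)\}$. The local (Sherali--Adams) polytope $L_k$ consists of the beliefs $b=(b_\alpha)$, where $b_\alpha$ is a distribution on $\{0,1\}^\alpha$ whose marginal on every region $\beta\subset\alpha$ is $b_\beta$. Such beliefs assign a value to every monomial supported in a region. They therefore define a linear functional $\langle\cdot,b\rangle$ on sums of functions of regions. Set
$$
H_k(b)=\sum_{v\in V}\ \min_{\alpha:\,v(\alpha)=v}H_b(y_v\mid y_{\alpha^-}),\qquad
A_k(f)=\max_{b\in L_k}\big\{\langle f,b\rangle+H_k(b)\big\}.
$$
The function $H_k$ is concave and does not depend on $f$ or on its graph. For fixed $k$ the ellipsoid method approximates $A_k(f)$ to any accuracy in deterministic polynomial time (cf.\ \cite{GLS}).

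\begin{claim}\label{claim:dual}
Let $f_\alpha$ be the term of \eqref{eq:f} indexed by $\alpha$, or zero if there is none. Then
$$
\ln Z(f)\le A_k(f)=\inf_{c,\lambda}\ \sum_\alpha\max_{y_{\alpha^-}}\ c_\alpha\ln\sum_{y_{v(\alpha)}}
\exp\left(\frac{f_\alpha(y_\alpha)+\sum_{\beta\subsetneq\alpha}\lambda_{\beta\to\alpha}(y_\beta)-\sum_{\beta\supsetneq\alpha}\lambda_{\alpha\to\beta}(y_\alpha)}{c_\alpha}\right).
$$
The messages $\lambda$ are unconstrained. The counting numbers satisfy $c_\alpha\ge0$ and $\sum_{\alpha:v(\alpha)=v}c_\alpha=1$ for every $v$, and a soft-max with $c_\alpha=0$ is read as a maximum. The objective is jointly convex in $(f,c,\lambda)$.
\end{claim}
{\bf Proof:} If $b$ consists of the marginals of $p_f$, the chain rule gives $H_k(b)\ge H(p_f)$. This proves the inequality.

For the equality we follow the derivation in \cite{HU}, with the counting numbers as further variables (cf.\ \cite{HPS}). Write $H_k(b)=\min_c\sum_\alpha c_\alpha H_b(y_{v(\alpha)}\mid y_{\alpha^-})$, and attach multipliers $\lambda_{\beta\to\alpha}$ to the marginalization constraints. We use the minimax theorem \cite{Sion}: a maximum over a compact convex set commutes with an infimum over a convex set when the function is continuous, concave in the first argument and convex in the second. After the exchange each $b_\alpha$ ranges over its own simplex. Optimizing the conditional law of $y_{v(\alpha)}$ gives the soft-max, and optimizing the law of $y_{\alpha^-}$ gives the maximum. Each resulting term is a maximum of linear functions of $(f,c,\lambda)$, hence convex. \eop

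\begin{theorem}\label{thm:main}
For every $\delta\in(0,1)$ there is an integer $k=k(\delta)\le\exp\exp O(\delta^{-6})$ such that, for every $n$ and every attractive $f$,
$$
\ln Z(f)\ \le\ A_k(f)\ \le\ \ln Z(f)+\delta n .
$$
Moreover, for every $b\in L_k$ there is a distribution $p$ on $\{0,1\}^V$ such that, for all $u,v$,
$$
p(y_v=1)=b(y_v=1),\qquad p(y_u\ne y_v)\le b(y_u\ne y_v),\qquad H(p)\ge H_k(b)-\delta n .
$$
\end{theorem}
{\bf Proof:} We combine Lemmas \ref{lem:sparse} and \ref{lem:scale} below, whose proofs do not use the theorem. Take $\eta=\eta(\delta/2)\le\delta/2$ from Lemma \ref{lem:scale}, and take $k$ from Lemma \ref{lem:sparse} for this $\eta$. For $b\in L_k$ put $M=H_k(b)-\eta n$. Lemma \ref{lem:sparse} gives $\langle f,b\rangle+M\le\ln Z(f)+\eta\|f\|$ for all attractive $f$. Lemma \ref{lem:scale} improves the right side to $\ln Z(f)+\delta n/2$. This proves the first assertion.

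By the minimax theorem, with $f$ ranging over the cone of attractive scores,
$$
\max_p\inf_f\big\{H(p)+\E_pf-\langle f,b\rangle\big\}=\inf_f\big\{\ln Z(f)-\langle f,b\rangle\big\}\ge H_k(b)-\delta n .
$$
The inner infimum on the left is $H(p)$ if $p$ satisfies the two families of constraints, and is $-\infty$ otherwise. \eop

For a ferromagnet without fields, written in $\pm1$ spins as in \cite{LR}, we have $\ln Z\ge n\ln2$. The approximation ratio is then at most $1+\delta/\ln2$.

The first two lemmas bound the error in terms of $W$, with regions that are balls of the graph. The third removes the dependence on the degrees, and the fourth removes the dependence on $W$.

Let $\gamma_1,\dots,\gamma_n$ be independent standard logistic variables, and let $\E_v$ integrate out $\gamma_{v+1},\dots,\gamma_n$, so that $\E_0=\E$. Write $\ent$ for the binary entropy and $\clip_I$ for the projection onto an interval $I$. A logistic variable has the form $\ln\frac{1-U}{U}$ with $U$ uniform, and integration gives
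\begin{equation}\label{eq:logistic}
\E(c+\gamma_v)_+=\ln(1+e^c),\qquad
\E\Big[\gamma_v\,\mathbf 1\big\{\gamma_v>\ln\tfrac{1-p}{p}\big\}\Big]=\ent(p)\le2\sqrt{p(1-p)} .
\end{equation}
The event in \eqref{eq:logistic} has probability $p$. The last bound is Cauchy--Schwarz, since $\gamma_v$ has mean $0$ and variance $\pi^2/3<4$. For a graph $G$ on $V$, let $B_r(v)$ be the ball of radius $r$ around $v$, and let $P_r(v)=\{u\in B_r(v):u<v\}$.

\begin{lemma}\label{lem:messages}
Let $f$ be attractive, with couplings supported on the edges of $G$, and let $T\ge1$ be an integer. There are functions $\lambda_{uv}(\gamma)=-\lambda_{vu}(\gamma)$ with $|\lambda_{uv}|\le J_{uv}$ such that, writing $g_v=h_v+\sum_u\lambda_{uv}$ and $a_v=\gamma_v+\E_vg_v$:
\begin{enumerate}
\item[(i)] $\lambda_{uv}$, $g_v$ and $a_v$ depend only on the coordinates of $\gamma$ in $B_T(v)$;
\item[(ii)] $a_v$ is nondecreasing in every coordinate, and $g_v$ is nondecreasing in $\gamma_u$ for $u>v$;
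\item[(iii)] $\sum_v\E(a_v)_+\le\ln Z(f)+5W/\sqrt T$.
\end{enumerate}
\end{lemma}
{\bf Proof:} Extend $f$ to $[0,1]^V$ by the formula \eqref{eq:f}. This is its Lov\'asz extension \cite{Lov}. Call $z(\gamma)\in[0,1]^V$ \emph{adapted} if each $z_v$ depends only on $\gamma_1,\dots,\gamma_v$. Every adapted $z$ satisfies
\begin{equation}\label{eq:adapted}
\E\Big[f(z)+\sum_v\gamma_vz_v\Big]\le\ln Z(f).
\end{equation}
This is a form of the sequential perturbation identity of Hazan and Jaakkola \cite{HJ}, and we recall the argument. The bracket is the average, over $s\in(0,1)$, of its values at the adapted vectors $(\mathbf 1\{z_v>s\})_v$. So we may assume that $z$ is binary. Put $F_v=\ln\sum_{y_{>v}}\exp f(z_{\le v},y_{>v})$. Bounding by the better of the two values of $z_v$ and using \eqref{eq:logistic} gives $\E_{v-1}[F_v+\gamma_vz_v]\le F_{v-1}$. Summing the expectations proves \eqref{eq:adapted}.

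Let $w_v=\sum_uJ_{uv}$. A vertex with $w_v=0$ contributes $\ln(1+e^{h_v})$ to both sides of (iii), so assume that all $w_v>0$. We run projected gradient ascent on a smoothed version of \eqref{eq:adapted}, with steps $\tau_v=1/(w_v\sqrt T)$. Start from $z^0=0$ and set
\begin{align*}
\lambda^j_{uv}&=J_{uv}\clip_{[-1,1]}\big(\sqrt T(z^j_u-z^j_v)\big),& g^j_v&=h_v+\sum_u\lambda^j_{uv},& a^j_v&=\gamma_v+\E_vg_v^j,\\
s^j_v&=z^j_v+\tau_va^j_v,& z^{j+1}_v&=\clip_{[0,1]}(s^j_v).
\end{align*}
Define $\lambda_{uv}=\frac1T\sum_{j=0}^{T-1}\lambda^j_{uv}$. Then $g_v$ and $a_v$ are the corresponding averages. By induction, $z^j$ is adapted and $z_v^j$ depends only on the coordinates in $B_j(v)$. This gives (i).

By the choice of $\tau_v$, the quantity $z_v^j+\tau_vg_v^j$ is a nondecreasing function of every coordinate of $z^j$. Also $s^j_v=\tau_v\gamma_v+\E_v[z_v^j+\tau_vg_v^j]$. By induction, all $s_v^j$ and $z_v^j$ are nondecreasing in $\gamma$. The same then holds for
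$$
T\tau_va_v=z_v^T+\sum_{j=0}^{T-1}\big(s_v^j-\clip_{[0,1]}(s_v^j)\big).
$$
If $u>v$, raising $\gamma_u$ leaves $z_v^j$ fixed and does not lower the other coordinates. It therefore does not lower $g_v^j$. This gives (ii).

For (iii) we use the usual regret calculation (cf.\ \cite{Zin}). Fix $v$ and $\gamma$, and drop the subscript $v$. For $x\in\{0,1\}$, optimality of the projection gives
$$
2\tau a^j(x-z^{j+1})\le(x-z^j)^2-(x-z^{j+1})^2-(z^{j+1}-z^j)^2 .
$$
Write $a^j=\gamma_v+h_v+e^j$, where $|e^j|\le w$. Since $z^0=0$,
$$
\sum_{j=0}^{T-1}a^jz^{j+1}-\sum_{j=1}^Ta^jz^j=\sum_{j=0}^{T-1}e^j(z^{j+1}-z^j)-e^Tz^T
\le\sum_{j=0}^{T-1}\frac{(z^{j+1}-z^j)^2}{2\tau}+\frac{T\tau w^2}2+w .
$$
Sum the first display over $j$, combine it with the second, and maximize over $x$. We obtain
$$
T(a_v)_+\le\sum_{j=1}^Ta_v^jz_v^j+\frac1{2\tau_v}+\frac{T\tau_vw_v^2}{2}+w_v\le\sum_{j=1}^Ta_v^jz_v^j+2w_v\sqrt T .
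$$
Every real $x$ satisfies $x\clip_{[-1,1]}(\sqrt Tx)\ge|x|-1/(4\sqrt T)$. Hence $\sum_vg_v^jz_v^j\le f(z^j)+W/(4\sqrt T)$. As $z^j$ is adapted, \eqref{eq:adapted} yields
$$
\E\sum_va_v^jz_v^j=\E\sum_v(\gamma_v+g_v^j)z_v^j\le\ln Z(f)+\frac{W}{4\sqrt T}.
$$
Together with $\sum_vw_v=2W$, this proves (iii). \eop

The next lemma tests these messages against beliefs that need not be the marginals of any distribution. We build noise from the beliefs and compare it with independent noise, one coordinate at a time. The increments resemble the martingale penalties of stochastic control (cf.\ \cite{BSS}). The radius is chosen by an entropy pigeonhole argument, as in correlation rounding (cf.\ \cite{BRS}).

\begin{lemma}\label{lem:local}
Let $f,G,T$ be as in Lemma \ref{lem:messages}, and let $R=2T^2$. Let $b$ be consistent beliefs on all subsets of the balls $B_R(v)$, $v\in V$. Then
$$
\langle f,b\rangle+\sum_vH_b(y_v\mid y_{P_R(v)})\le\ln Z(f)+\frac{5W+2n}{\sqrt T}.
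$$
\end{lemma}
{\bf Proof:} By mixing with the uniform beliefs and taking a limit, we may assume that $b$ is strictly positive. The sum $H^{(r)}=\sum_vH_b(y_v\mid y_{P_r(v)})$ lies in $[0,n\ln2]$ and is nonincreasing in $r$. So some $r\in\{0,2T,\dots,R-2T\}$ satisfies
\begin{equation}\label{eq:pigeon}
H^{(r)}-H^{(r')}\le\frac{n\ln2}{T},\qquad r'=r+2T .
\end{equation}
Put $p_v=b(y_v=1\mid y_{P_r(v)})$ and $p'_v=b(y_v=1\mid y_{P_{r'}(v)})$. Both are functions of $y$.

For each $y\in\{0,1\}^V$ define a product law $Q_y$ for $\gamma$. The coordinate $\gamma_v$ is logistic, conditioned on $\gamma_v>\ln\frac{1-p_v}{p_v}$ if $y_v=1$ and on the complementary event if $y_v=0$. Call $F(y,\gamma)$ \emph{local} if it involves only the coordinates in one ball $B_{2T}(v)$. In that case $y\mapsto\E_{Q_y}F(y,\gamma)$ involves only $B_{r'}(v)\subseteq B_R(v)$. Thus
$$
\tE F=\big\langle \E_{Q_y}F(y,\gamma),\,b\big\rangle
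$$
is well defined and linear on sums of local functions, and it is nonnegative on each nonnegative local function. All functions below grow at most linearly in $\gamma$, so they are integrable.

By \eqref{eq:logistic}, $\tE[\gamma_vy_v]=\langle y_v\ent(p_v)/p_v,b\rangle=H_b(y_v\mid y_{P_r(v)})$. Moreover $\sum_vg_vy_v-f(y)$ is the sum, over the edges, of the nonnegative local functions $J_{uv}|y_u-y_v|+\lambda_{uv}(y_v-y_u)$. Therefore
\begin{equation}\label{eq:psi}
\langle f,b\rangle+H^{(R)}\le\langle f,b\rangle+H^{(r)}\le\tE\Psi_n,\qquad\text{where}\quad
\Psi_u=\sum_{v\le u}y_v(\gamma_v+\E_ug_v)+\sum_{v>u}\E_u(a_v)_+ .
\end{equation}
The operators $\E_u$ still refer to independent logistic noise. The constant $\Psi_0$ is bounded by Lemma \ref{lem:messages}(iii), and
$$
\Psi_u-\Psi_{u-1}=\big[y_ua_u-(a_u)_+\big]+D_u,\qquad
D_u=\sum_{v<u}y_v(\E_u-\E_{u-1})g_v+\sum_{v\ge u}(\E_u-\E_{u-1})(a_v)_+ .
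$$
The bracket is local and nonpositive. It remains to bound $\tE D_u$.

The terms of $D_u$ with $v\notin B_T(u)$ vanish by Lemma \ref{lem:messages}(i). So $D_u$ involves only $\gamma_u$ and the pairs $(y_v,\gamma_v)$ with $v\in P_{2T}(u)$. It has mean zero when $\gamma_u$ is logistic and the other arguments are fixed. It is also nondecreasing and $1$-Lipschitz in $\gamma_u$. To see this, note that antisymmetry of $\lambda$ gives
$$
\sum_{v<u}\E_ug_v+\sum_{v\ge u}\E_ua_v=\gamma_u+\sum_vh_v .
$$
Raise $\gamma_u$ by $x>0$. By Lemma \ref{lem:messages}(ii), the summands on the left have nonnegative increments, and these add up to $x$. The increment of each term of $D_u$ lies between zero and the increment of the matching summand. So $D_u$ rises by an amount in $[0,x]$.

Average $D_u$ over $\gamma_1,\dots,\gamma_{u-1}$ under $Q_y$. The result is a function $\phi(\gamma_u)$ that is determined by $y_{P_{r'}(u)}$. It is nondecreasing and $1$-Lipschitz, with logistic mean zero. Let $\phi_1$ and $\phi_0$ be its conditional means above and below $\ln\frac{1-p_u}{p_u}$. Then $p_u\phi_1+(1-p_u)\phi_0=0$, and \eqref{eq:logistic} gives
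$$
0\le\phi_1-\phi_0\le\frac{\ent(p_u)}{p_u}+\frac{\ent(p_u)}{1-p_u}\le\frac2{\sqrt{p_u(1-p_u)}} .
$$
Since $\E_{Q_y}D_u=\phi_{y_u}=(y_u-p_u)(\phi_1-\phi_0)$, we get
\begin{equation}\label{eq:D}
\tE D_u=\big\langle(p'_u-p_u)(\phi_1-\phi_0),b\big\rangle\le\Big\langle\frac{2(p'_u-p_u)_+}{\sqrt{p_u(1-p_u)}},\,b\Big\rangle .
\end{equation}

The right side is an ordinary expectation over one ball. Condition on a value of $y_{P_r(u)}$. Under this conditioning let $\kappa$ be the mean of $(p'_u-p_u)_+$, and let $I$ be the mutual information between $y_u$ and $y_{P_{r'}(u)}$. Conditioning further on $y_u=1$ moves the law of $y_{P_{r'}(u)}$ by $\kappa/p_u$ in total variation. Conditioning on $y_u=0$ moves it by $\kappa/(1-p_u)$. Pinsker's inequality gives $I\ge2\kappa^2/(p_u(1-p_u))$. Thus the conditional mean of the integrand in \eqref{eq:D} is at most $\sqrt{2I}$. By Jensen's inequality and \eqref{eq:pigeon},
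$$
\sum_u\tE D_u\le\sqrt{2n\big(H^{(r)}-H^{(r')}\big)}\le\frac{2n}{\sqrt T}.
$$
With \eqref{eq:psi} and Lemma \ref{lem:messages}(iii), this completes the proof. \eop

When the degrees and couplings are bounded, Lemma \ref{lem:local} already gives a convex program of size linear in $n$ with error $O(nR^{-1/4})$. For general graphs we split vertices and sample edges (cf.\ \cite{Tre}). This is done only in the analysis, because the minimum in $H_k$ finds suitable regions by itself.

\begin{lemma}\label{lem:sparse}
For every $\eta\in(0,1)$ there is an integer $k$ with $2\le k\le\exp O(\eta^{-4}\ln(2/\eta))$ such that every attractive $f$ satisfies $A_k(f)\le\ln Z(f)+\eta(n+W)$.
\end{lemma}
{\bf Proof:} If $W=0$, then $H_k(b)\le\sum_vH_b(y_v)$ shows that $A_k(f)=\ln Z(f)$. Assume $W>0$. Put
$$
\kappa=\eta/7,\qquad T=\lceil\kappa^{-2}\rceil,\qquad R=2T^2,\qquad D=\lceil4\kappa^{-4}\rceil,\qquad k=D^{R+1},
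$$
and fix $b\in L_k$.

Replace $v$ by $n_v=\max\{1,\lceil\kappa nw_v/W\rceil\}$ copies, where $w_v=\sum_uJ_{uv}$. There are $n'\le n+2\kappa n\le2n$ copies in all. Order them so that copies of $u$ precede copies of $v$ when $u<v$. Give each copy of $v$ the field $h_v/n_v$, and couple each copy of $u$ to each copy of $v$ with strength $J_{uv}/(n_un_v)$. The resulting score $f_1$ has total coupling $W$, and its weighted degrees are at most $W/(\kappa n)$. It is the average of $f$ over all ways to select one copy of each vertex. Convexity of the exponential gives $Z(f_1)\le2^{n'-n}Z(f)$. Lift $b$ to beliefs $b'$ by making all copies of a vertex equal. Then $b'$ is defined on all sets of at most $k+1$ copies, and $\langle f_1,b'\rangle=\langle f,b\rangle$.

Draw $m=\lceil n/\kappa^2\rceil$ edges of $f_1$ independently, with probabilities proportional to their couplings. Let $f_2$ have the same fields as $f_1$ and a coupling $W/m$ for each draw. At a fixed configuration, $f_2-f_1$ is an average of $m$ independent centered variables, each with range of length at most $W$. Hoeffding's maximal inequality gives
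$$
\E\max(f_2-f_1)\le W\sqrt{\frac{n'\ln2}{2m}}\le\kappa W .
$$
A draw touches a given copy with probability at most $1/(\kappa n)$, and $m/(\kappa n)\le2\kappa^{-3}$. Delete every draw that has an endpoint touched by at least $D$ other draws, and call the remaining score $f_3$. By Markov's inequality, each draw is deleted with probability at most $\kappa$. A deletion adds a nonnegative function of one edge, bounded by $W/m$. Hence
$$
\E\langle f_3,b'\rangle\ge\langle f,b\rangle,\qquad \E\ln Z(f_3)\le\ln Z(f)+2\kappa n+2\kappa W .
$$

The graph of $f_3$ has degree at most $D$. Its balls of radius $R$ therefore have at most $k$ vertices, and Lemma \ref{lem:local} applies to $f_3$ and $b'$. The first copy of $v$ is conditioned on copies of at most $k$ vertices smaller than $v$. The other copies contribute nonnegative entropies. So the entropy sum in Lemma \ref{lem:local} is at least $H_k(b)$. Taking expectations,
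$$
\langle f,b\rangle+H_k(b)\le\ln Z(f)+2\kappa(n+W)+\kappa(5W+4n)\le\ln Z(f)+\eta(n+W).
$$
\eop

An error of $\eta W$ is useless when some couplings are close to hard constraints. The last lemma turns a small additive error in the pairwise marginals into a small multiplicative error, with little loss of entropy.

\begin{lemma}\label{lem:scale}
For every $\delta\in(0,1)$ there is $\eta=\eta(\delta)$, with $\exp(-O(\delta^{-6}))\le\eta\le\delta$, that has the following property. Suppose that $b\in L_2$ and $M\in\mathbb R$ satisfy
\begin{equation}\label{eq:hyp}
\langle f,b\rangle+M\le\ln Z(f)+\eta\|f\|\qquad\text{for all attractive } f .
\end{equation}
Then $\langle f,b\rangle+M\le\ln Z(f)+\delta n$ for all attractive $f$.
\end{lemma}
{\bf Proof:} Set
$$
\sigma=\frac\delta3,\quad \zeta=\Big(\frac\delta{12}\Big)^2,\quad \Delta=\frac2{\sigma\zeta^2},\quad
\rho_0=\frac\zeta{2\Delta},\quad \Lambda=\frac{18\Delta}\delta,\quad \eta=\frac{\rho_0e^{-\Lambda}}7 .
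$$
Adjoin two terminals with the constant values $y_\top=1$ and $y_\bot=0$. For $u,v\in\bar V=V\cup\{\top,\bot\}$ put $m_v=\langle y_v,b\rangle$ and $d_{uv}=\langle(y_u-y_v)_+,b\rangle$. Then $d_{vv}=0$ and $m_u-m_v\le d_{uv}$. Since $b$ is defined on triples, $d_{uw}\le d_{uv}+d_{vw}$. We will construct a random configuration $Y''$, with the prescribed values at the terminals, such that
\begin{equation}\label{eq:goal}
\E(Y''_u-Y''_v)_+\le(1+\delta/3)\,d_{uv}\quad\text{for all }u,v\in\bar V,\qquad H(Y'')\ge M-2\delta n/3 .
\end{equation}

We first check that \eqref{eq:goal} suffices. Up to a constant, $-f$ is the cut function of a network with source $\top$ and sink $\bot$. Let $K_{uv}\ge0$ be the residual capacities of a maximum flow. The max-flow min-cut theorem gives
$$
f(y)=\max f-\sum_{u,v\in\bar V}K_{uv}(y_u-y_v)_+ .
$$
Thus $\langle f,b\rangle=\max f-Q$, where $Q=\sum K_{uv}d_{uv}$. Taking the zero score in \eqref{eq:hyp} shows that $M\le n$. If $Q\ge n$, then $\langle f,b\rangle+M\le\max f\le\ln Z(f)$. If $Q<n$, then
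$$
\ln Z(f)\ge\E f(Y'')+H(Y'')\ge\max f-(1+\delta/3)Q+M-2\delta n/3\ge\langle f,b\rangle+M-\delta n .
$$

\emph{Step 1: a mixture of weakly correlated models.} Consider, over the scores of the form \eqref{eq:f}, the function
$$
\Gamma(f)=\int_0^1\ln Z\Big(f+\sigma s\sum_{v\in V}y_v\Big)ds-\langle f,b\rangle+2\eta\|f\| .
$$
By \eqref{eq:hyp} we have $\Gamma(f)\ge M+\eta\|f\|$, so there is a minimizer $\hat f$. Let $p_s$ be the Gibbs distribution of $\hat f+\sigma s\sum_vy_v$, and let $p=\int_0^1p_s\,ds$. The optimality conditions in $h_v$, in $J_{uv}$ and along the ray through $\hat f$ give
$$
|\E_py_v-m_v|\le2\eta,\qquad \E_p|y_u-y_v|\le\langle|y_u-y_v|,b\rangle+2\eta,\qquad
\E_p\hat f-\langle\hat f,b\rangle+2\eta\|\hat f\|=0 .
$$
Since $2x_+=|x|+x$, the first two imply $\E_p(y_u-y_v)_+\le d_{uv}+3\eta$ for all $u,v\in\bar V$. The third, together with the Gibbs principle and the concavity of entropy, implies
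\begin{equation}\label{eq:entp}
M\le\Gamma(\hat f)\le\int_0^1H(p_s)\,ds+\sigma n\le H(p)+\sigma n .
\end{equation}

Covariances in an attractive model are nonnegative \cite{FKG}. So $C_{uv}=\int_0^1\operatorname{Cov}_{p_s}(y_u,y_v)\,ds$ is nonnegative, and it vanishes if $u$ or $v$ is a terminal. From $\frac{d}{ds}\E_{p_s}y_v=\sigma\sum_u\operatorname{Cov}_{p_s}(y_u,y_v)$ we get $\sum_uC_{uv}\le1/\sigma$ for every $v$.

Given $y_{<v}$, the remaining variables form an attractive model whose fields are nondecreasing in $s$ and in $y_{<v}$. As its covariances are nonnegative, $p_s(y_v=1\mid y_{<v})$ is nondecreasing in both. Sample the coordinates in order, using the same uniform variables for all $s$. This produces $Y(s)\sim p_s$, nondecreasing in $s$. Let $t^0_v$ be the length of $\{s\in[0,1]:Y_v(s)=0\}$. Then $Y_v(s)=\mathbf 1\{s>t_v^0\}$ for $s\neq t^0_v$, and
$$
\E t_v^0=1-\E_py_v,\qquad \E(t^0_v-t^0_u)_+=\E_p(y_u-y_v)_+ .
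$$
If $t_v^0$ is replaced by an independent copy, the last expectation becomes $\int_0^1\E_{p_s}y_u\,(1-\E_{p_s}y_v)\,ds$, which is larger by $C_{uv}$. Put $t_v=t^0_v+\E_py_v-m_v$, a shift of at most $2\eta$. With $t^*$ an independent copy of the vector $t$,
\begin{equation}\label{eq:times}
\E t_v=1-m_v,\qquad \E(t_v-t_u)_+\le d_{uv}+7\eta,\qquad \E(t^*_v-t_u)_+\le d_{uv}+7\eta+C_{uv}.
\end{equation}
Each $t_v$ takes values in an interval of length one. At the terminals, $t_\top=0$ and $t_\bot=1$.

\emph{Step 2: trimming the tails.} For a bounded random variable $x$, define the numbers $\lo(x)$ and $\hi(x)$ by
$$
\E(\lo(x)-x)_+=\E(x-\hi(x))_+=\zeta .
$$
Let $\Pi x$ be $x$ clipped to the interval $[\min\{\lo(x),\E x\},\max\{\hi(x),\E x\}]$. Call $x$ \emph{wide} if $\E|x-\E x|>2\zeta$. If $x$ is wide, the interval is $[\lo(x),\hi(x)]$. Otherwise it is the single point $\E x$. In both cases $\E\,\Pi x=\E x$ and $\E|\Pi x-x|\le2\zeta$.

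The numbers $\lo(x)$, $\hi(x)$ and $\E x$ are nondecreasing in $x$, so $\Pi$ preserves the pointwise order. As in \cite{CT}, it follows that
$$
\E(\Pi x-\Pi x')_+\le\E\big[\Pi\max\{x,x'\}-\Pi x'\big]=\E(x-x')_+ .
$$
Thus the variables $t'_v=\Pi t_v$ satisfy
\begin{equation}\label{eq:trim}
\E(t'_v-t'_u)_+\le d_{uv}+7\eta .
\end{equation}

Let $N(v)$ be the set of $u\in\bar V$ such that $d_{uv}\le\rho_0$ and $\Pr(t'_u+d_{uv}<t'_v)>0$. We show that every $u\in N(v)$ satisfies $\E(t_v^*-t_u)_+\ge\zeta^2$. There are four cases.
\begin{itemize}
\item Neither $t_u$ nor $t_v$ is wide. Then $t'_v-t'_u=m_u-m_v\le d_{uv}$, so this case does not occur.
\item Only $t_u$ is wide. Then $\lo(t_u)<\E t_v$, and Jensen's inequality gives $\E(t^*_v-t_u)_+\ge\E(\E t_v-t_u)_+\ge\zeta$.
\item Only $t_v$ is wide. Then $\E t_u<\hi(t_v)$, and likewise $\E(t^*_v-t_u)_+\ge\E(t_v-\E t_u)_+\ge\zeta$.
\item Both are wide. Then $\lo(t_u)<\hi(t_v)$. Also $\Pr(t_v>\hi(t_v))\ge\zeta$, because $t_v-\hi(t_v)\le1$. By independence, $\E(t^*_v-t_u)_+\ge\zeta\,\E(\lo(t_u)-t_u)_+=\zeta^2$.
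\end{itemize}
Since $7\eta\le\rho_0\le\zeta^2/4$, it follows from \eqref{eq:times} that $C_{uv}\ge\zeta^2/2$ for $u\in N(v)$. Hence $|N(v)|\le\Delta$ for every $v$, and $N(\top)=N(\bot)=\emptyset$.

\emph{Step 3: enforcing the short distances.} We use an infimal convolution whose radius is random (cf.\ \cite{CKR} for random radii in metric rounding). Draw $\rho$ independently, with density $1/(\Lambda\rho)$ on $[7\eta,\rho_0]$, and set
$$
t''_v=\min\{t'_u+d_{uv}:\ u\in\bar V,\ d_{uv}\le\rho\}.
$$
Almost surely the minimum is attained in $\{v\}\cup N(v)$. In particular the terminals do not move. We have $t''_v\le t'_v$, and \eqref{eq:trim} gives
\begin{equation}\label{eq:move}
\E[t'_v-t''_v\mid\rho]\le\sum_{u\in N(v):\,d_{uv}\le\rho}\E(t'_v-t'_u)_+\le2\Delta\rho .
\end{equation}

Fix $u$ and $v$. If $\rho<d_{uv}$, then \eqref{eq:trim} and \eqref{eq:move} give
$$
\E[(t''_v-t''_u)_+\mid\rho]\le d_{uv}+(2\Delta+1)\rho .
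$$
If $\rho\ge d_{uv}$, let $w\in\{u\}\cup N(u)$ attain the minimum that defines $t''_u$. When $d_{wv}\le\rho$, we have $t''_v\le t'_w+d_{wv}\le t''_u+d_{uv}$. Otherwise $w\in N(u)$ and $d_{wu}\le\rho<d_{wu}+d_{uv}$, and we use the bound $t''_v-t''_u\le t'_v-t'_w$. For each fixed $w$ with $d_{wu}\le\rho$, \eqref{eq:trim} and the triangle inequality give $\E(t'_v-t'_w)_+\le3\rho$. So for $\rho\ge d_{uv}$,
$$
\E[(t''_v-t''_u)_+\mid\rho]\le d_{uv}+3\rho\sum_{w\in N(u)}\mathbf 1\{d_{wu}\le\rho<d_{wu}+d_{uv}\}.
$$
In the last two displays each error term is proportional to $\rho$, and it is present only when $\rho$ lies in an interval of length at most $d_{uv}$. Integrating against the density $1/(\Lambda\rho)$ gives
$$
\E(t''_v-t''_u)_+\le\Big(1+\frac{5\Delta+1}\Lambda\Big)d_{uv}\le(1+\delta/3)\,d_{uv}.
$$

Finally, let $S$ be uniform on $(0,1)$ and independent of everything else, and set $Y''_v=\mathbf 1\{S>t''_v\}$. The terminals get their prescribed values, and $\E(Y''_u-Y''_v)_+\le\E(t''_v-t''_u)_+$. This is the first half of \eqref{eq:goal}. The vector $Y(S)$ has law $p$, and
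$$
\Pr\big(Y''_v\ne Y_v(S)\big)\le\E|t''_v-t^0_v|\le2\eta+2\zeta+2\Delta\rho_0\le4\zeta .
$$
Since $Y(S)$ is determined by $Y''$ and the $n$ indicators of disagreement,
$$
H(Y'')\ge H(p)-n\ent(4\zeta)\ge H(p)-\delta n/3 .
$$
With \eqref{eq:entp}, this is the second half of \eqref{eq:goal}. \eop

We turn to learning. Efficient likelihood maximization is known for trees \cite{CL} and for parameter sets that guarantee fast mixing \cite{Dom}. Ising models of bounded width can be learned when the data come from such a model \cite{KM}. The maximum likelihood estimator over all attractive Ising models is studied in \cite{LUZ}, where it is computed by iterative scaling with exact marginals. The next two claims need no mixing, no bound on the width and no assumption on the data.

\begin{claim}\label{claim:crf}
Let $\mathcal S$ be a set of training pairs $(x,y)$, let $\epsilon>0$, and let $\Omega$ be a convex regularizer. Let $\Theta$ be a convex set of parameters on which all the loss-augmented scores $f_{x,y,\theta}(\hat y)=\theta^\top\Phi(x,\hat y)+e_y(\hat y)$ are attractive. Consider the structured prediction objective
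$$
F(\theta)=\sum_{(x,y)\in\mathcal S}\big[\epsilon\ln Z(f_{x,y,\theta}/\epsilon)-\theta^\top\Phi(x,y)\big]+\Omega(\theta).
$$
Replace each $\ln Z$ by the objective of Claim \ref{claim:dual} with $k=k(\delta)$, using separate variables $(c,\lambda)$ for each example. The result is one convex program in $(\theta,c,\lambda)$. Every point within $\xi$ of its infimum satisfies $F(\theta)\le\inf_\Theta F+\epsilon\delta n|\mathcal S|+\xi$.
\end{claim}
{\bf Proof:} The scores are affine in $\theta$. By Claim \ref{claim:dual}, the new objective is convex and is everywhere at least $F(\theta)$. By Theorem \ref{thm:main}, its infimum over $(c,\lambda)$ is at most $F(\theta)+\epsilon\delta n|\mathcal S|$. \eop

With $\epsilon=1$ and $e_y=0$, this is maximum likelihood training of a conditional random field, up to $\delta$ per label.

\begin{claim}\label{claim:agnostic}
Fix $\delta\in(0,1)$. There is a polynomial-time algorithm that takes $O_\delta(\ln(2n/\beta))$ independent samples from an arbitrary distribution $P$ on $\{0,1\}^n$ and returns an attractive score $\hat f$ such that, with probability at least $1-\beta$,
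$$
\mathrm{KL}(P\,\|\,p_{\hat f})\le\inf_{f\ \mathrm{attractive}}\mathrm{KL}(P\,\|\,p_f)+\delta n .
$$
\end{claim}
{\bf Proof:} Take $\eta=\eta(\delta/3)$ from Lemma \ref{lem:scale} and $k=k(\delta/3)$ from Theorem \ref{thm:main}. Draw $\lceil2\eta^{-2}\ln(2n^2/\beta)\rceil$ samples, and let $\hat P$ be their empirical distribution. By Hoeffding's inequality, with probability at least $1-\beta$ all the statistics $y_v$ and $|y_u-y_v|$ have empirical means within $\eta/2$ of their true means. Define
$$
\ell(f)=\ln Z(f)-\E_Pf=\mathrm{KL}(P\,\|\,p_f)+H(P),\qquad
\hat\ell(f)=A_k(f)-\E_{\hat P}f+\frac\eta2\|f\| .
$$
On this event, Theorem \ref{thm:main} gives $\ell(f)\le\hat\ell(f)\le\ell(f)+\eta\|f\|+\delta n/3$ for all attractive $f$. The marginals of $P$ and the number $M=\inf_f\{\ell(f)+\eta\|f\|\}$ satisfy \eqref{eq:hyp}. Lemma \ref{lem:scale} then gives $M\le\inf\ell+\delta n/3$. It is therefore enough to minimize $\hat\ell$ to within $\delta n/3$. This function is convex, with $\hat\ell(f)\ge\eta\|f\|/2$ and $\hat\ell(0)=n\ln2$. So the search can be confined to $\|f\|\le2n/\eta$, and the ellipsoid method takes polynomial time (cf.\ \cite{GLS}). \eop

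\begin{claim}\label{claim:labels}
Let $f(x)=\sum_vf_v(x_v)+\sum_{u<v}f_{uv}(x_u,x_v)$ on $\{0,\dots,q\}^V$. Suppose that
$$
f_{uv}(i,j)-f_{uv}(i-1,j)-f_{uv}(i,j-1)+f_{uv}(i-1,j-1)\ge0\qquad\text{for }1\le i,j\le q .
$$
Define the relaxation as before, with beliefs over these labels. Then $0\le A_{qk(\delta)}(f)-\ln Z(f)\le\delta qn$.
\end{claim}
{\bf Proof:} The lower bound is the chain rule. For the upper bound, encode the labels by the bits $y_{v,j}=\mathbf 1\{x_v\ge j\}$, $1\le j\le q$, in lexicographic order (cf.\ \cite{Ish}). In these bits $f$ is a quadratic polynomial. Its cross coefficients are the displayed differences, so it is attractive. Subtract $K\sum_{v,j}(y_{v,j+1}-y_{v,j})_+$. The result is still attractive, and its partition function tends to $Z(f)$ as $K\to\infty$.

Let $k=k(\delta)$. Label beliefs $b\in L_{qk}$ induce bit beliefs $b'\in L_k$ that pay no penalty. Fix $v$, and choose a conditioning set of at most $k$ earlier bits for each of its $q$ bits. Apart from $v$ itself, these sets involve a set $U$ of at most $qk$ earlier vertices. The $q$ conditional entropies add up to at least
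$$
\sum_jH_b(y_{v,j}\mid y_{v,<j},x_U)=H_b(x_v\mid x_U).
$$
Thus $H_k(b')\ge H_{qk}(b)$. Apply Theorem \ref{thm:main} to the $qn$ bits, and let $K\to\infty$. \eop

The scheme is polynomial for each fixed $\delta$, but the exponent is very large, and we do not determine the true growth of $k(\delta)$. Two features of Theorem \ref{thm:main} cannot be removed. If it held for arbitrary repulsive couplings, scaling them up would solve maximum cut in polynomial time. Also, the error of $A_k$ must be linear in $n$, and $k(\delta)$ must be at least $1/(16\delta)$.

\begin{claim}\label{claim:lower}
For all $k\ge1$ and $n\ge2$ there is an attractive $f$ with $A_k(f)-\ln Z(f)\ge\frac{n-1}{16k}-\ln2$.
\end{claim}
{\bf Proof:} Let $\beta=1/(4\sqrt k)$. Let $y_n$ be a fair bit. Given $y_n$, let the other bits agree with it independently with probability $\frac12+\beta$. This law is $p_f$ for an attractive star, and $H(p_f)=\ln2+\sum_{v<n}H(y_v\mid y_n)$.

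Fix $v<n$ and a set $U$ of at most $k$ smaller vertices, and let $\pi=p_f(y_n=1\mid y_U)$. Pinsker's inequality and conditional independence give
$$
2\,\E(\pi-\tfrac12)^2\le I(y_n;y_U)\le\sum_{u\in U}I(y_n;y_u)\le4k\beta^2=\tfrac14 .
$$
Hence $\E(y_n-\pi)^2=\frac14-\E(\pi-\frac12)^2\ge\frac18$. A second use of Pinsker's inequality gives
$$
H(y_v\mid y_U)-H(y_v\mid y_n)=I(y_v;y_n\mid y_U)\ge8\beta^2\,\E(y_n-\pi)^2\ge\frac1{16k}.
$$
Evaluating the objective of $A_k(f)$ at the marginals of $p_f$ proves the claim. \eop

\end{document}
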